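# Order or Chaos in Two-Time-Scale Learning: A Classification of Rank-Based Selection Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Population-Based Training (PBT) is normally run with rank-based selection. Its two-time-scale theory has been developed for softmax selection, where fast training produces an effective fitness for the hyperparameters. We classify the long-time behaviour of all bounded monotone rank rules, with mutation by resampling from a prior. The answer depends only on the net reproduction rate as a function of rank. If this function is convex or is a single step, then on every finite search space the averaged dynamics converges exponentially to a unique steady state. Every other rule is dynamically universal: on suitable strongly convex training problems, the share of agents using one configuration imitates any prescribed dissipative flow, for all times. In particular, the usual rule in which the best 20% replace the worst 20% can be chaotic, whereas the rule in which the better half replaces the worse half always converges. Both conclusions have quantitative versions for the finite-population algorithm. For the convergent rules we identify the object that replaces the fittest hyperparameter, and we show that it is also approached, in time average, under small Gaussian mutations.

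## 1 Introduction

Population-Based Training (Jaderberg et al., 2017) trains many networks in parallel and periodically overwrites weak ones with mutated copies of strong ones. Weak and strong are usually defined by rank. In the standard truncation rule, the bottom 20% of the population are replaced by agents drawn from the top 20%. Related two-sided rules are used in the post-training of language models (Xu et al., 2026).

Borghi, Im and Pareschi (2026) proposed to analyse PBT by separating fast training from slow selection. For softmax selection, they formally derive a closed equation for the hyperparameter distribution, driven by an effective fitness. They then show that the population mean approaches the maximiser of this fitness under strong selection. Their reinforcement learning experiment uses the 20% truncation rule instead. They observe that the reduction should extend to rank rules, and leave its rigorous analysis open. They also raise the question of non-unique steady states and richer long-time behaviour.

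Rank rules bring a new difficulty. After averaging, a hyperparameter is represented by a distribution of scores, and its success depends on the distributions it competes with. The closest earlier result is due to Goschin, Littman and Ackley (2011). In an infinite-population model with noisy fitness, they show that one-sided truncation optimises an order statistic and that tournament selection can oscillate. Quantile improvement under one-sided truncation also appears in Ollivier et al. (2017). In mean-field games, Bayraktar and Zhang (2016) observed that convex rank rewards are monotone, which gives uniqueness of equilibria. To our knowledge, no necessary and sufficient condition for convergence was known, and the two-sided rule used in PBT had not been settled.

Our negative results belong to a line of work on arbitrary dynamics in population models (Smale, 1976; Kozlov and Vakulenko, 2013; Andrade, Frongillo and Piliouras, 2021). There, the interaction between types is designed to fit the target system. Here the selection rule is fixed in advance. Under two-sided truncation, agents interact through only two quantiles of the scores.

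The paper makes the following contributions.

- **Averaged equation (Theorem 2).** We justify the two-time-scale reduction for every rank rule, including discontinuous ones.
- **Convergence (Theorems 5 and 6).** Convex and single-threshold rules have a globally attracting steady state under resampling. They also satisfy a time-averaged guarantee under Gaussian mutation.
- **Universality (Theorem 7).** Every other rule can imitate any dissipative flow in any dimension. The finite algorithm does so for exponentially many generations.
- **Classification (Corollary 8).** Convergence, uniqueness of steady states, absence of chaos and existence of an optimal population all single out the same rules.

Section 2 sets up the model. Sections 3 and 4 treat the two sides of the classification, Section 5 applies it to common rules, and Section 6 discusses its scope. The proofs are in the appendices.

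## 2 Modelling rank-based population training

### 2.1 The selection mechanism

There are $N$ agents $(\theta^i,h^i)$, with parameters in $\mathbb R^{d_\theta}$ and hyperparameters in a Borel set $H\subseteq\mathbb R^{d_h}$. Parameters are trained on a loss $\mathcal L$ by
$$d\theta=-\nabla_\theta\mathcal L(\theta,h)\,dt+\sqrt{2/\beta}\,dB_t .$$
We call the fitness value $\mathcal F(\theta^i,h^i)$ the *score* of agent $i$.

A *rank rule* is a pair of bounded probability densities on $[0,1]$, where rank $1$ is best. The copying weight $w_+$ is non-decreasing and the replacement weight $w_-$ is non-increasing. We take both right-continuous, and continuous at $1$. The *net weight*
$$w:=w_+-w_-$$
is non-decreasing and has mean zero. We assume that it is not constant, so that its Stieltjes measure $dw$ is a non-zero finite measure on $(0,1)$.

**Algorithm 1 (rank-based PBT).** Fix a time-scale ratio $\varepsilon>0$, a mutation kernel $K$, a prior $\pi$ and a resampling rate $\nu\ge0$. Fix a step $\tau>0$ with $\tau\max(w_-(0),\nu)\le1$. In each generation:

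1. Train the agents independently for a time $\tau/\varepsilon$ and compute their scores.
2. Sort them from worst to best. If agent $i$ is in position $k$, let $w_\pm^i$ be the mean of $w_\pm$ over $[(k-1)/N,k/N]$.
3. Simultaneously and independently, replace each agent $i$, with probability $\tau w_-^i$, by a copy of a donor $j$ drawn with probability $w_+^j/N$. Mutate the copied hyperparameter with $K$.
4. Independently, with probability $\tau\nu$, redraw each $h^i$ from $\pi$.

Standard truncation corresponds to $w_+=5\cdot\mathbf 1_{[0.8,1]}$, $w_-=5\cdot\mathbf 1_{[0,0.2)}$ and $\tau=1/5$. We write $\rho^N_n$ for the empirical distribution of the hyperparameters after $n$ generations.

### 2.2 Description in the two-time-scale limit

**Assumption 1.** For each $h$, training has an equilibrium $\mu^\infty(\cdot|h)$. The score distribution function
$$C_h(s):=\mu^\infty\big(\{\theta:\mathcal F(\theta,h)\le s\}\,\big|\,h\big)$$
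is continuous in $s$ and measurable in $h$.

This assumption is in force throughout. For $\rho\in\mathcal P(H)$, put $C_\rho=\int C_h\,\rho(dh)$ and $q_u(\rho)=\min\{s:C_\rho(s)\ge u\}$. An agent with score $s$ has rank $C_\rho(s)$. Its expected copying and replacement rates are therefore
$$r^\pm[\rho](h):=\int w_\pm(C_\rho)\,dC_h=w_\pm(0)+\int\big(1-C_h(q_u(\rho))\big)\,dw_\pm(u).\tag{1}$$
The net growth rate $r=r^+-r^-$ satisfies
$$r[\rho](h)=\int\big(u-C_h(q_u(\rho))\big)\,dw(u),\qquad\langle r[\rho],\rho\rangle=0.\tag{2}$$
The averaged equation is
$$\partial_t\rho=E[\rho]+\nu(\pi-\rho),\qquad E[\rho]:=K\big(r^+[\rho]\rho\big)-r^-[\rho]\rho.\tag{3}$$

We measure the separation of time scales by
$$\gamma:=\sup_{\theta_0,h,s}\big|\mathbb P\big(\mathcal F(\theta_{\tau/\varepsilon},h)\le s\big)-C_h(s)\big|.$$
For uniformly ergodic training, $\gamma$ is exponentially small in $\tau/\varepsilon$.

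**Theorem 2.** *Equation (3) has a unique global solution in $\mathcal P(H)$ for every initial datum. For deterministic initial agents and $\rho(0)=\rho_0^N$,*
$$\sup_{|\phi|\le1}\mathbb E\big|\langle\phi,\rho_n^N-\rho(n\tau)\rangle\big|\le Ce^{Cn\tau}\big(N^{-1/2}+\gamma+\tau\big),$$
*where $C$ depends only on $w_\pm$ and $\nu$.*

The proof is in Appendix B. Except in Theorem 6 and Remark 10, we now take $K=\mathrm{Id}$ and $\nu>0$. Mutation is then by resampling, one of the two exploration mechanisms of Jaderberg et al. (2017), and (3) becomes
$$\partial_t\rho=r[\rho]\rho+\nu(\pi-\rho).\tag{4}$$

## 3 Convergence for convex and threshold rules

### 3.1 Unbeatable populations

Since the growth rate (2) depends on the population, we need a substitute for the fittest hyperparameter.

**Definition 3.** A population $\rho$ is *unbeatable* if $\langle r[\eta],\rho\rangle\ge0$ for every $\eta\in\mathcal P(H)$. A rule is *convex* if $w$ is convex. It is a *threshold rule* if $dw=c\,\delta_u$ for some $c>0$ and $u\in(0,1)$.

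Thus a small sample of an unbeatable population has non-negative growth rate inside any other population.

For a threshold rule, any maximiser $h^\star$ of the quantile $q_u(\delta_h)$ gives an unbeatable population $\delta_{h^\star}$. Indeed, $q_u(\eta)\le q_u(\delta_{h^\star})$ for all $\eta$, so $r[\eta](h^\star)\ge0$ by (2).

For convex rules we use the following form of the observation of Bayraktar and Zhang (2016, Remark 3.4).

**Lemma 4.** *If $w$ is convex, then $\langle r[\rho],\eta\rangle+\langle r[\eta],\rho\rangle\ge0$ for all $\rho,\eta\in\mathcal P(H)$.*

### 3.2 Global convergence under resampling

We call a steady state $\rho^*$ of (4) *regular* if $\lambda_*:=\nu-\sup_h r[\rho^*](h)>0$.

**Theorem 5.** *Let the rule be convex or a threshold rule.*

1. *If $H$ is finite and $\pi>0$, then (4) has a regular steady state, with $\lambda_*\ge\nu\min\pi$.*
2. *On any search space, if $\rho^*$ is a regular steady state, then every solution of (4) satisfies*
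$$\|\rho(t)-\rho^*\|\le Ce^{-\lambda_*t/2}.$$
3. *In the same situation, for all initial agents and all $n$,*
$$\sup_{|\phi|\le1}\mathbb E\big|\langle\phi,\rho^N_n-\rho^*\rangle\big|\le Ce^{-\lambda_*n\tau/2}+C\big(N^{-1/2}+\gamma+\tau\big)^a.$$

*The constants $C,a>0$ depend only on $w_\pm$, $\nu$ and $\lambda_*$.*

The limit is optimal up to the resampling rate. For a convex rule, Lemma 4 gives
$$\langle r[\eta],\rho^*\rangle\ge-\nu\qquad\text{for all }\eta.\tag{5}$$
For a threshold rule, (2) gives $C_h(q_u(\rho^*))\ge u-\nu/c$ for all $h$.

### 3.3 Gaussian mutation

The same targets are approached under the mutation mechanism of Borghi, Im and Pareschi (2026). No concavity or unimodality in $h$ is needed.

**Theorem 6.** *Let $H=\mathbb R^{d_h}$ and $\nu=0$, and let $K$ be convolution with $\mathcal N(0,\sigma^2I)$. Assume that $\|C_h-C_{h'}\|_\infty\le L|h-h'|$ for some $L>0$. Let $\rho$ solve (3), with an initial density bounded below by a positive multiple of a Gaussian density. Put*
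$$\Delta:=3\max_\pm\|w_\pm\|_\infty\sqrt{d_hL\sigma},\qquad\bar\rho_T:=\frac1T\int_0^T\rho(t)\,dt.$$

1. *For a convex rule, $\liminf_{T\to\infty}\langle r[\eta],\bar\rho_T\rangle\ge-\Delta$ for every $\eta$ with finite second moment.*
2. *For a threshold rule, if $h^\star$ maximises $q_u(\delta_h)$, then*
$$\limsup_{T\to\infty}\frac1T\int_0^T\big|C_{h^\star}\big(q_u(\rho(t))\big)-u\big|\,dt\le\frac\Delta c.$$

The results of this section are proved in Appendix C.

## 4 Universality for all other rules

Let $\mathbb D$ be the closed unit ball of $\mathbb R^m$, for any $m\ge1$. A *target* consists of a smooth vector field $V$ on $\mathbb R^m$ with $V(y)\cdot y<0$ for $|y|=1$, together with a smooth observable $f:\mathbb R^m\to(0,1)$.

**Theorem 7.** *Suppose that the rule is neither convex nor a threshold rule. Fix a target $(V,f)$ and a tolerance $tol>0$. Then there exist*

- *a finite search space $H$, a configuration $h_+\in H$ and a prior $\pi>0$,*
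- *a compact set $\mathcal U\subset\mathcal P(H)$ with non-empty interior,*
- *a smooth surjection $Y:\mathcal U\to\mathbb D$ and a constant $\kappa>0$,*

*with the following property. For every sufficiently small $\nu>0$, there is a training problem with $d_\theta=1$, smooth strongly convex losses, and a bounded increasing fitness independent of $h$, for which:*

1. *The set $\mathcal U$ is forward invariant under (4). Along every solution in $\mathcal U$, the curve $y(t)=Y(\rho(t))$ satisfies*
$$\Big|\frac{\dot y}{\kappa\nu}-V(y)\Big|<tol,\qquad|\rho(t,h_+)-f(y)|<tol\qquad\text{for all }t\ge0.\tag{6}$$
2. *For each admissible $\tau$ there is $c>0$ such that the following holds for all small $\varepsilon$ and large $N$. If $\rho_0^N\in\mathcal U$, then with probability at least $1-ne^{-cN}$ the first $n$ generations of Algorithm 1 stay in $\mathcal U$ and satisfy (6). Here $y_j=Y(\rho^N_j)$, and $\dot y$ is replaced by $(y_{j+1}-y_j)/\tau$.*

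The observable $f$ may range over almost all of $(0,1)$. The imitated motion can therefore involve almost the whole population.

The proof, in Appendix D, has two parts. First, when the score distributions are close to each other, (4) reduces to a replicator–mutator equation. A rule outside the two good classes produces either all payoff matrices of rank one, or all skew-symmetric matrices plus one positive square. Second, each of these thin families is already universal. The key idea is that a single scalar feedback signal can carry $m$ variables, as the amplitudes of $m$ incommensurate frequencies.

**Corollary 8 (classification).** *For a rank rule, the following are equivalent. Statements (b)–(e) are required for all training problems on finite search spaces, and (b)–(d) for all $\pi>0$ and $\nu>0$.*

- *(a) The rule is convex or a threshold rule.*
- *(b) Every solution of (4) converges.*
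- *(c) Equation (4) has only one steady state.*
- *(d) The semiflow of (4) has zero topological entropy.*
- *(e) An unbeatable population exists.*

**Remark 9.** The score distributions constructed for Theorem 7 are within $O(\sqrt\nu)$ of the uniform law on $[0,1]$. For standard truncation, only their values near $0.2$ and $0.8$ enter (4). We may therefore change $C_{h_+}$ on $[0.3,0.7]$ by an amount independent of $\nu$ without changing the dynamics. The mean score of the population then follows the target as well, with an amplitude that does not vanish as $\nu\to0$.

**Remark 10.** Resampling can also be applied only to fresh copies, by omitting step 4 and taking $K=(1-\nu)\mathrm{Id}+\nu\pi$. This gives (4) with net weight $w+\nu(1-w_+)$, and Theorem 5 applies whenever that weight is convex or a threshold. Theorem 7 also remains valid. In its proof, the extra growth rate $\nu(1-r^+)$ is $O(\delta^3)$ and is absorbed in the remainder of (13).

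## 5 Illustrative examples

The classification can be read off from the net weight.

| Copied | Replaced | Net weight $w(u)$ | Behaviour |
|---|---|---|---|
| Top 20% | Uniformly at random | One step | Converges |
| Uniformly at random | Bottom 20% | One step | Converges |
| Top 50% | Bottom 50% | One step | Converges |
| Top $x\%$, $x<50$ | Bottom $x\%$ | Two steps | Universal |
| Best of $k\ge2$ | Uniformly at random | $ku^{k-1}-1$ | Converges |
| Uniformly at random | Worst of $k\ge3$ | $1-k(1-u)^{k-1}$ | Universal |
| Best of $k\in\{2,3\}$ | Worst of $k$ | Affine | Converges |
| Best of $k\ge4$ | Worst of $k$ | $k\big(u^{k-1}-(1-u)^{k-1}\big)$ | Universal |

Each half of the standard truncation rule converges on its own, while their combination is universal. Tournaments of any size are safe for choosing donors, but not for choosing the agents to discard.

## 6 Conclusion and outlook

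The two-time-scale reduction is valid for all rank rules, but only convex and threshold rules give a reduced dynamics that always converges. Moving the two cut-offs of standard PBT to a common value restores convergence and makes a score quantile the objective.

The negative result is a worst-case statement. The training problems are constructed, they depend on $\nu$, and we do not estimate the number of configurations needed. It does not show that typical PBT runs are chaotic.

On infinite search spaces, Theorem 5 assumes a regular steady state. This excludes condensation of the kind found by Kingman (1978). For Gaussian mutation we obtain only time-averaged guarantees, and an exact classification at fixed $\sigma$ remains open.

## References

- G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021. arXiv:2103.03405.
- E. Bayraktar and Y. Zhang. A rank-based mean field game in the strong formulation. *Electronic Communications in Probability*, 21, 2016.
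- G. Borghi, H. Im and L. Pareschi. Two-time-scale learning dynamics: a population view of neural network training. arXiv:2603.19808, 2026.
- P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
- S. Goschin, M. L. Littman and D. H. Ackley. The effects of selection on noisy fitness optimization. *GECCO*, 2011.
- J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *Journal of Economic Theory*, 144, 2009.
- M. Jaderberg et al. Population based training of neural networks. arXiv:1711.09846, 2017.
- Y. Katznelson. *An Introduction to Harmonic Analysis*, 3rd edition. Cambridge University Press, 2004.
- J. Kennedy and J. A. Yorke. Topological horseshoes. *Transactions of the AMS*, 353, 2001.
- J. F. C. Kingman. A simple model for the balance between selection and mutation. *Journal of Applied Probability*, 15, 1978.
- V. Kozlov and S. Vakulenko. On chaos in Lotka–Volterra systems: an analytical approach. *Nonlinearity*, 26, 2013.
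- Y. Ollivier, L. Arnold, A. Auger and N. Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. *Journal of Machine Learning Research*, 18, 2017.
- J. A. Sanders, F. Verhulst and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*, 2nd edition. Springer, 2007.
- S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 3, 1976.
- Y. E. Xu et al. Population-based post-training for large language models. arXiv:2611.29014, 2026.

## Appendix A. Notation

We write $\mathcal P(H)$ for the probability measures on $H$, identified with a simplex when $H$ is finite. We put $\langle\phi,\rho\rangle=\int\phi\,d\rho$, and $\|\rho\|=\sup_{|\phi|\le1}\langle\phi,\rho\rangle$ is the total variation norm. The torus is $\mathbb T^m$, and $\mathbf 1$ is a vector of ones. Constants $C$ may change from line to line, and auxiliary symbols are local to each proof.

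## Appendix B. Proof of Theorem 2: the averaged equation

*Stability of selection.* Let $S_u[\rho]=\big(1-C_\cdot(q_u(\rho))\big)\rho$, a measure of mass $1-u$. By (1),
$$r^\pm[\rho]\rho=w_\pm(0)\rho+\int S_u[\rho]\,dw_\pm(u).$$
Put $q=q_u(\rho)$ and $q'=q_u(\rho')$. The function $C_\cdot(q)-C_\cdot(q')$ has constant sign, and its integral against $\rho'$ is $\langle C_\cdot(q),\rho'-\rho\rangle$. Hence, for $|\phi|\le1$,
$$|\langle\phi,S_u[\rho']-S_u[\rho]\rangle|\le|\langle\phi\,(1-C_\cdot(q)),\rho'-\rho\rangle|+|\langle C_\cdot(q),\rho'-\rho\rangle|.\tag{7}$$
So $E$ is Lipschitz in total variation. Moreover, $E[\rho]+w_-(0)\rho$ is a positive measure of mass $w_-(0)$. Picard iteration in Duhamel form then gives a unique global solution in $\mathcal P(H)$.

*One generation.* Let $\Phi(\rho)=(1-\tau\nu)(\rho+\tau E[\rho])+\tau\nu\pi$. We claim that, for $|\phi|\le1$,
$$\langle\phi,\rho^N_{n+1}-\Phi(\rho^N_n)\rangle=\tau e_n+M_n,$$
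where the $M_n$ are martingale differences and, conditionally on the past, for all $k\ge1$,
$$\|e_n\|_{L^k}\le C\big(\gamma+\sqrt{k/N}\big),\qquad\|M_n\|_{L^k}\le C\sqrt{k/N},\qquad\|M_n\|_{L^2}\le C\sqrt{\tau/N}.\tag{8}$$

Given the scores, the new hyperparameters are independent, and each differs from the old one with probability at most $C\tau$. Let $M_n$ be the fluctuation of $\langle\phi,\rho^N_{n+1}\rangle$ about its mean given the scores. Its bounds follow from Hoeffding's inequality and a variance computation.

This conditional mean is obtained from $\Phi(\rho_n^N)$ by replacing $S_u[\rho^N_n]$ with $N^{-1}\sum_i\omega_i\delta_{h^i}$. Here $\omega_i$ is the fraction of the rank interval of agent $i$ that lies above $u$.

Let $\omega_i'$ be the indicator that the score of agent $i$ exceeds $q_u(\rho^N_n)$. Both families select a top segment of the ranking, so all the differences $\omega_i-\omega_i'$ have the same sign. Therefore
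$$\Big|\frac1N\sum_i(\omega_i-\omega_i')\phi(h^i)\Big|\le\Big|\frac1N\sum_i\omega_i'-(1-u)\Big|.$$
Given the past, the $\omega_i'$ are independent, with means within $\gamma$ of $1-C_{h^i}(q_u(\rho_n^N))$. Hoeffding's inequality, followed by Minkowski's inequality in $u$, gives the bound on $e_n$.

*Grönwall argument.* Let $D_n$ be the left-hand side in Theorem 2, a norm commonly used for particle systems (Del Moral, 2004). The test functions on the right of (7) are deterministic when $\rho$ is. Comparing the recursion above with the Euler scheme for (3) thus gives
$$D_n\le C\tau\sum_{j<n}D_j+Cn\tau\big(\tau+\gamma+N^{-1/2}\big)+C\sqrt{n\tau/N}.$$
The discrete Grönwall inequality concludes the proof. ∎

## Appendix C. Proofs of the convergence results

### C.1 Proof of Lemma 4

Let $C,C'$ be continuous distribution functions, and let $g(u)=(u-a)_+$ with $a\in[0,1)$. Since $d(g\circ C)\le dC$, integration by parts gives
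$$\int g(C)\,dC'+\int g(C')\,dC\ge\int d\big(g(C)g(C')\big)=(1-a)^2=2\int_0^1g.$$
The two outer expressions are equal when $g$ is constant. A bounded, convex, non-decreasing $w$ is a constant plus a positive mixture of the functions $(u-a)_+$. The inequality between the outer expressions therefore holds for $w$, and $\int_0^1w=0$. ∎

### C.2 Proof of Theorem 5

*Existence.* For finite $H$, a small Euler step of (4) maps the simplex continuously into itself. Brouwer's theorem gives a steady state. With $\lambda:=\nu-r[\rho^*]$, stationarity reads $\lambda\rho^*=\nu\pi$, so $\lambda(h)\ge\nu\pi(h)$.

Now let $\rho^*$ be a regular steady state on any $H$. Then $\lambda_*\le\lambda\le\nu+\|w\|_\infty$ and $\langle\lambda,\rho^*\rangle=\nu$.

*Convex rules.* We use relative entropy, as is customary for monotone games (Hofbauer and Sandholm, 2009). Write $\rho=v\rho^*+\rho^s$, with $\rho^s$ singular with respect to $\rho^*$. Then
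$$\partial_tv=(r[\rho]-\nu)v+\lambda.$$
Hence $v\ge c_0>0$ for $t\ge1$, with $c_0$ independent of the initial datum. The entropy
$$\mathcal E:=-\int\log v\,d\rho^*=\int(v-1-\log v)\,d\rho^*+\rho^s(H)$$
is thus at most $\log(1/c_0)$ at time $1$. For $t\ge1$ the function $\partial_t\log v$ is bounded, and Lemma 4 gives
$$\begin{aligned}\dot{\mathcal E}&=-\langle r[\rho],\rho^*\rangle+\nu-\int\frac\lambda v\,d\rho^*\le\langle r[\rho^*],\rho\rangle+\nu-\int\frac\lambda v\,d\rho^*\\&=-\int\lambda\Big(v+\frac1v-2\Big)d\rho^*-\langle\lambda,\rho^s\rangle\le-\lambda_*\mathcal E.\end{aligned}$$
The last step uses $1/v-1\ge-\log v$. Pinsker's inequality gives statement 2.

*Threshold rules.* The difference $\xi=\rho-\rho^*$ has mass zero and solves
$$\partial_t\xi=-\lambda\xi+\big(r[\rho]-r[\rho^*]\big)\rho.$$
By (2), the last measure has constant sign. Conservation of mass shows that its norm is $|\langle\lambda,\xi\rangle|$. With $\xi_\pm$ the positive and negative parts of $\xi$,
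$$\frac{d^+}{dt}\|\xi\|\le-\langle\lambda,|\xi|\rangle+|\langle\lambda,\xi\rangle|=-2\min_\pm\langle\lambda,\xi_\pm\rangle\le-\lambda_*\|\xi\|.$$

*The algorithm.* Let $\epsilon=N^{-1/2}+\gamma+\tau$, which we may assume is less than $1$, and let $C$ be the constant of Theorem 2. Put
$$j=\min\big(n,\lfloor\log(1/\epsilon)/(2C\tau)\rfloor\big).$$
Condition on generation $n-j$, and apply Theorem 2 and statement 2 to the last $j$ generations. The error is at most a constant times $\epsilon^{1/2}+e^{-\lambda_*j\tau/2}$, which gives statement 3. ∎

### C.3 Proof of Theorem 6

We show that, for every rank rule and every $\eta$ with finite second moment,
$$\limsup_{T\to\infty}\frac1T\int_0^T\langle r[\rho(t)],\eta\rangle\,dt\le\Delta.\tag{9}$$
Statement 1 then follows from Lemma 4. Statement 2 follows by taking $\eta=\delta_{h^\star}$, for which the integrand is non-negative.

Let $M=\max_\pm\|w_\pm\|_\infty$. By (1), the functions $r^\pm[\rho]$ take values in $[0,M]$ and are $ML$-Lipschitz. We may assume $L\sigma\le1$, since otherwise (9) is trivial.

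Let $g$ be the density of $\eta*\mathcal N(0,s^2I)$, with $s=\sqrt{\sigma/L}$. The assumptions give $\mathrm{KL}(g|\rho(0))<\infty$, and $\rho(t)$ has a positive density. Integrating $\partial_t\log\rho$ against $g$ and using Jensen's inequality, we obtain
$$\int_0^T\!\!\int g\Big(\frac{K*(r^+\rho)}\rho-r^-\Big)dh\,dt=\int g\log\frac{\rho(T)}{\rho(0)}\le\mathrm{KL}(g|\rho(0)).$$
Put $\psi=gr^+$. Symmetrising in $(h,h')$ and using the arithmetic–geometric mean inequality,
$$\begin{aligned}\int g\,\frac{K*(r^+\rho)}\rho&\ge\iint K(h-h')\sqrt{\psi(h)\psi(h')}\\&\ge\int\psi-\frac12\iint K(h-h')|\psi(h)-\psi(h')|\ge\int\psi-\frac\sigma2\int|\nabla\psi|.\end{aligned}$$
Finally, $\int|\nabla\psi|\le M(\sqrt{d_h}/s+L)$ and $|\langle r[\rho],g-\eta\rangle|\le2MLs\sqrt{d_h}$. The left side of (9) is therefore at most $M\big(\tfrac52\sqrt{d_hL\sigma}+\tfrac12L\sigma\big)\le\Delta$. ∎

## Appendix D. Proof of Theorem 7: universality

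### D.1 Preliminaries

We may assume that $tol<\min_{|y|=1}|V(y)\cdot y|$.

**Definition 11.** Consider a system of ODEs with a distinguished variable $p$. It *carries the target* if there are $\kappa>0$, a compact set $\mathcal U$, and smooth coordinates $(y,\xi,\vartheta)$ near $\mathcal U$ that identify it with $\mathbb D\times[-1,1]^k\times\mathbb T^l$, such that on $\mathcal U$
$$|\dot y-\kappa V(y)|<\kappa\,tol,\qquad|p-f(y)|<tol,\qquad\xi_j\dot\xi_j<0\ \text{ wherever }|\xi_j|=1.$$

The vector field then points strictly inwards on every face, so $\mathcal U$ is forward invariant. The conditions are strict inequalities on compact sets. They therefore survive uniformly small perturbations of the field and of $p$ on $\mathcal U$, as well as constant rescalings of time.

Our intermediate model is the replicator–mutator equation on a simplex,
$$\dot x_i=x_i(P_i-x\cdot P)+c_i-|c|x_i,\qquad P=\varrho+Mx,\tag{10}$$
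where $c_i>0$ and $|c|=\sum_ic_i$. The distinguished variable is one coordinate, $p=x_+$.

### D.2 Two thin families of games are universal

**Proposition 12.** *The target is carried by a system (10) with $M=bA^\top$ of rank one. It is also carried by a system (10) with $M=S+vv^\top$, where $S$ is skew-symmetric.*

*Proof.* The constants of each step are fixed before the next step begins.

**Step 1: a slow system.** Fix $0<\pi_0<\min_{\mathbb D}f$. For $z>0$, $R\in(0,\infty)^m$ and $p\in(0,1)$, consider
$$\frac d{dt}(z,R)=W(z,R)-2\Gamma pz\,(z,R),\qquad\dot p=\Gamma\big[p(1-p)z+\pi_0-p\big].\tag{11}$$
The term $-2\Gamma pz\,(z,R)$ will arise in Step 3 as the back-action of $p$. It has no effect on the ratios $y_k:=\log(R_k/z)$.

The last equation reads $\dot p=\Gamma p(1-p)(z-\psi(p))$, where
$$\psi(p)=\frac{1-\pi_0}{1-p}-\frac{\pi_0}p$$
is strictly increasing, and positive for $p>\pi_0$. Put $z^*(y)=\psi(f(y))$ and choose
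$$W_0=-\Gamma^2(z-z^*(y)),\qquad W_k=R_k\big(V_k(y)+W_0/z\big).$$
Then $\dot y=V(y)$ exactly.

Choose $0<\eta_1<tol$ with $f\pm\eta_1\in(0,1)$ on $\mathbb D$. Then choose $\eta_2>0$ smaller than $z^*$ and than $|\psi(f\pm\eta_1)-\psi(f)|$ everywhere on $\mathbb D$. Set
$$\xi_1=\frac{p-f(y)}{\eta_1},\qquad\xi_2=\frac{z-z^*(y)}{\eta_2}.$$
On the faces $|\xi_1|=1$ we have $\xi_1\dot\xi_1\le-c'\Gamma+O(1)$, with $c'>0$. On the faces $|\xi_2|=1$ we have $\xi_2\dot\xi_2\le-\Gamma^2+O(\Gamma)$. For large $\Gamma$, system (11) thus carries the target on a set $\mathcal U_0$.

**Step 2: a dense family of fields $W$.** Let
$$D_1(s)=\prod_{\ell=1}^{2m+1}(s+\ell),\qquad D_0(s)=s\prod_{k=1}^m(s^2+\omega_k^2).$$
Take the $\omega_k>0$ rationally independent, and so small that $\operatorname{Re}D_1(i\omega_k)>0$. Define
$$\beta_0=\frac{D_1(0)}{D_0'(0)},\qquad\beta_k=\frac{2D_1(i\omega_k)}{D_0'(i\omega_k)}.$$
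The denominators are real and non-zero, so $\beta_0\ne0$ and $\operatorname{Re}\beta_k\ne0$.

For $\vartheta\in\mathbb T^m$, let $Q_0=z+\sum_kR_k\cos\vartheta_k$. For $\lambda>0$ and $b<0$, define the smooth positive function
$$\Xi^{\lambda,b}(z,R,\vartheta)=\lambda\int_0^\infty\exp\Big(-\lambda t+b\int_0^tQ_0(z,R,\vartheta-\omega t')\,dt'\Big)dt.$$
Integration by parts gives
$$\omega\cdot\partial_\vartheta\Xi=\lambda(1-\Xi)+bQ_0\Xi.$$
With a bar denoting the average over $\vartheta$, define a vector field by
$$W_0^{\lambda,b}=\beta_0\,\overline{\Xi^{\lambda,b}},\qquad W_k^{\lambda,b}=\overline{\operatorname{Re}(\beta_ke^{-i\vartheta_k})\,\Xi^{\lambda,b}}.$$

*Claim: on any compact subset of $(0,\infty)^{m+1}$, these fields span a dense subspace of the continuous vector fields.*

By the Hahn–Banach theorem, it suffices to show that signed measures $(\sigma_0,\dots,\sigma_m)$ annihilating all of them vanish. With $\phi_k=\omega_kt/2$, the inner integral in $\Xi$ equals
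$$zt+\sum_k\frac{2R_k}{\omega_k}\sin\phi_k\,\cos(\vartheta_k-\phi_k).$$
Let $I_0,I_1$ be the modified Bessel functions, and put $s_j=2b\sin\phi_j/\omega_j$. Treating $b,t,\phi$ as independent variables, set
$$\begin{aligned}\mathcal N(b,t,\phi)={}&\beta_0\int e^{btz}\prod_jI_0(s_jR_j)\,d\sigma_0\\&+\sum_k\operatorname{Re}(\beta_ke^{-i\phi_k})\int e^{btz}I_1(s_kR_k)\prod_{j\ne k}I_0(s_jR_j)\,d\sigma_k.\end{aligned}$$
The annihilation condition says that the Laplace transform of $t\mapsto\mathcal N(b,t,\omega t/2)$ vanishes. This function is therefore zero for all $t>0$ and $b<0$.

Now $\mathcal N$ is entire in $b$, and its Taylor coefficients are polynomials in $t$ and $e^{\pm i\phi_j}$. By rational independence, the functions $t^ae^{in\cdot\omega t/2}$, with $a\in\mathbb N_0$ and $n\in\mathbb Z^m$, are linearly independent. Hence $\mathcal N\equiv0$.

Reflect $\phi_k$ so that its sine is kept and its cosine changes sign. In $\mathcal N$, only the factor $\operatorname{Re}(\beta_ke^{-i\phi_k})$ changes, by $-2\operatorname{Re}\beta_k\cos\phi_k$. So the integral against $\sigma_k$ vanishes for all $(bt,s)$ near $0$.

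All even Taylor coefficients of $I_0$ and all odd ones of $I_1$ are non-zero. It follows that $R_k\sigma_k$ annihilates every polynomial in $z,R_1^2,\dots,R_m^2$. The Stone–Weierstrass theorem gives $\sigma_k=0$ for $k\ge1$. The same argument then gives $\sigma_0=0$, which proves the claim.

Consequently, (11) still carries the target on $\mathcal U_0$ when $W$ is replaced by a suitable finite sum $\sum_j\tilde B_jW^{\lambda_j,b_j}$. We make this replacement.

**Step 3: a system with one feedback signal.** Consider systems of the form
$$\dot p=\alpha\big[p(1-p)Q+\pi_0-p\big],\qquad\dot X_j=\lambda_j(1-X_j)+(b_j-\alpha p)QX_j,\qquad Q=\sum_jA_jX_j,\tag{12}$$
with $\alpha,\lambda_j,X_j>0$. Let $\delta$ be small and put $\alpha=\delta\Gamma$. We use the following variables:

- for $\ell=1,\dots,2m+1$, a pair $X_\ell,X_\ell'$ with parameters $(\lambda,b)=(\ell,0)$ and $(\ell,\delta^2)$;
- for each term of the sum in Step 2, a variable $\tilde X_j$ with parameters $(\lambda_j,b_j)$.

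Define the real vector $B$ by the partial fraction expansion $D_0/D_1=1-\sum_\ell B_\ell/(s+\ell)$. Choose the coefficients $A_j$ so that
$$Q=B\cdot\zeta+\delta U,\qquad\zeta_\ell:=\frac{X_\ell'-X_\ell}{\delta^2},\qquad U:=\sum_j\tilde B_j\tilde X_j.$$

The matrix $\Lambda=-\operatorname{diag}(\ell)+\mathbf 1B^\top$ has characteristic polynomial $D_0$, and $B^\top(s-\Lambda)^{-1}\mathbf 1=D_1/D_0-1$. Its spectral projection $\Pi_s$ at a root $s$ of $D_0$ therefore satisfies
$$B^\top\Pi_s\mathbf 1=D_1(s)/D_0'(s)\ne0.$$
Thus each $B^\top\Pi_s$ is a non-zero left eigenvector, and
$$z=B^\top\Pi_0\zeta,\qquad R_ke^{i\vartheta_k}=2B^\top\Pi_{i\omega_k}\zeta$$
are coordinates for $\zeta$. In these coordinates, $B\cdot\zeta=Q_0$.

Let $\Theta=\sum_kR_k\sin\vartheta_k/\omega_k$, so that $\omega\cdot\partial_\vartheta\Theta=Q_0-z$. We complete $J=(z,R,p)$ and $\vartheta$ to a full system of coordinates with
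$$\chi_\ell=\frac{X_\ell-1}\delta+\Gamma p\,\zeta_\ell,\qquad n_j=\big(\tilde X_j-\Xi^{\lambda_j,b_j}\big)e^{-b_j\Theta}.$$
We work in the region where $J$ lies in a fixed compact neighbourhood of $\mathcal U_0$ and $|\chi_\ell|,|n_j|\le\sqrt\delta$. For small $\delta$, all the original variables are positive there.

From (12), $\dot\zeta_\ell=-\ell\zeta_\ell-\delta\Gamma pQ\zeta_\ell+QX_\ell'$. Since $X_\ell'=1-\delta\Gamma p\zeta_\ell+O(\delta^{3/2})$, this gives
$$\dot\zeta=\Lambda\zeta+\delta\big(U\mathbf 1-2\Gamma pQ_0\,\zeta\big)+O(\delta^{3/2}).$$
Moreover $U=U_0+O(\sqrt\delta)$, where $U_0=\sum_j\tilde B_j\Xi^{\lambda_j,b_j}$. Hence
$$\dot\vartheta=\omega+O(\delta),\qquad\dot J=\delta G(J,\vartheta)+O(\delta^{3/2}),$$
where the components of $G$ are
$$\beta_0U_0-2\Gamma pQ_0z,\qquad\operatorname{Re}(\beta_ke^{-i\vartheta_k})U_0-2\Gamma pQ_0R_k,\qquad\Gamma\big[p(1-p)Q_0+\pi_0-p\big].$$
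Since $\overline{Q_0}=z$, the average $\overline G$ is exactly the field (11).

For the remaining coordinates, the terms $\pm\Gamma pQ$ cancel in $\dot\chi_\ell$, and the identity for $\omega\cdot\partial_\vartheta\Xi$ applies to $\dot n_j$. We obtain
$$\dot\chi_\ell=-\ell\chi_\ell+O(\delta),\qquad\dot n_j=-(\lambda_j-b_jz)n_j+O(\delta).$$
As $b_j<0<z$, the field points inwards on the faces $|\chi_\ell|=\sqrt\delta$ and $|n_j|=\sqrt\delta$ for small $\delta$.

We remove the oscillations by the standard averaging transformation (Sanders, Verhulst and Murdock, 2007),
$$\hat J=J+\delta\int_0^T\Big(1-\frac tT\Big)(G-\overline G)(J,\vartheta+\omega t)\,dt.$$
For fixed $T$ and small $\delta$, this is a change of coordinates near $\mathcal U_0$. Integration by parts gives
$$\frac{d\hat J}{dt}=\frac\delta T\int_0^TG(\hat J,\vartheta+\omega t)\,dt+O(\delta^{3/2}).$$
By Weyl's equidistribution theorem, the time average converges uniformly to $\overline G$ as $T\to\infty$. Choose $T$ large and then $\delta$ small. System (12) carries the target on
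$$\{\hat J\in\mathcal U_0,\ |\chi_\ell|\le\sqrt\delta,\ |n_j|\le\sqrt\delta\},$$
with $\chi_\ell/\sqrt\delta$ and $n_j/\sqrt\delta$ as additional $\xi$-coordinates.

**Step 4: a game of rank one.** Take two types $+$ and $-$, and one type for each variable $X_j$ of (12). For small $\iota>0$, put $x_+=p$ and $x_j=\iota X_j$, and let $x_-$ be the remaining mass. In (10), choose
$$P_+=\alpha Q,\qquad P_-=0,\qquad P_j=\alpha-\lambda_j+b_jQ,\qquad Q=\iota^{-1}\sum_jA_jx_j,$$
$$c_+=\alpha\pi_0,\qquad c_-=\alpha(1-\pi_0),\qquad c_j=\iota\lambda_j.$$
The matrix has rank one. On the compact set of Step 3, $x\cdot P=\alpha pQ+O(\iota)$ and $|c|=\alpha+O(\iota)$. So (10) equals (12) up to $O(\iota)$, which proves the first assertion.

**Step 5: the second family.** Start from a system (10) that carries the target with $M=bA^\top$. Write
$$M=S+vv^\top-\tilde v\tilde v^\top,\qquad S=\tfrac12(bA^\top-Ab^\top),\quad v=\tfrac12(b+A),\quad\tilde v=\tfrac12(b-A).$$
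We produce the negative square with one extra type $0$. Let $x$ denote the old coordinates. For a new small $\iota$, take $c_0=\iota^{-2}$ and
$$P_0=-\iota^{-3}+\iota^{-2}\tilde v\cdot x,\qquad P_i=\varrho_i+\iota^{-1}\tilde v_i+\big((S+vv^\top)x\big)_i-\iota^{-2}\tilde v_ix_0.$$
The enlarged matrix is a skew-symmetric matrix plus $(v,0)(v,0)^\top$.

Use the coordinates $\tilde x=x/(1-x_0)$ and $e=x_0P_0+c_0$. These are valid because, at fixed $\tilde x$, we have $\partial e/\partial x_0=-\iota^{-3}(1+O(\iota))$, and $e$ decreases from $\iota^{-2}$ to $\iota^{-2}-\iota^{-3}$.

Where $|e|\le\sqrt\iota$,
$$x_0=\frac{\iota-\iota^3e}{1-\iota\,\tilde v\cdot x}=\iota+\iota^2\,\tilde v\cdot x+O(\iota^3).$$
Hence $P_i=\varrho_i+(M\tilde x)_i+O(\iota)$, and $\tilde x$ solves the old system up to $O(\iota)$.

The normalising term $\varphi=e+\sum_{i\ne0}(x_iP_i+c_i)$ is bounded, and $\dot x_0=e-x_0\varphi$. Therefore
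$$\dot e=P_0(e-x_0\varphi)+\iota^{-2}x_0\,\tilde v\cdot\dot x=P_0\,\big(e+O(\iota)\big).$$
Since $P_0<0$, we may take $e/\sqrt\iota$ as one more $\xi$-coordinate. ∎

### D.3 The games generated by a rank rule

Let $\mathcal A=\{a\in C_c^\infty(0,1):\int a\,dw=0\}$ and $\mathcal B(a,\tilde a)=\int a'\tilde a\,dw$. Call a matrix *realisable* if it equals $(\mathcal B(a_i,a_j))_{ij}$ for some $a_i\in\mathcal A$.

**Lemma 13.** *Suppose that the rule is neither convex nor a threshold rule. If $dw$ has an atom, every matrix $bA^\top$ is a limit of realisable matrices. If $dw$ has no atom, the same holds for every matrix $S+vv^\top$ with $S$ skew-symmetric.*

*Proof.* In each case we fix $e\in C_c^\infty(0,1)$ with $\int e\,dw=1$, and write $g^\circ=g-(\int g\,dw)e\in\mathcal A$.

*An atom of size $c$ at $u_0$.* Since $dw$ has mass elsewhere, we can take $e$ supported away from $u_0$. There is then $a\in\mathcal A$ with $a(u_0)=1$. Pick $g\in C_c^\infty(\mathbb R)$ with $g'(0)=1/c$, and for large $n$ put
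$$g_n=\big[n^{-1}g(n(\cdot-u_0))\big]^\circ.$$
Then $g_n\to0$ uniformly, while $g_n'\to c^{-1}\mathbf 1_{\{u_0\}}$ pointwise and boundedly. Hence $\mathcal B(g_n,a)\to1$, $\mathcal B(a,g_n)\to0$ and $\mathcal B(g_n,g_n)\to0$. The functions
$$a_i=A_ia+\big(b_i-A_i\mathcal B(a,a)\big)g_n$$
satisfy $\mathcal B(a_i,a_j)\to b_iA_j$.

*No atoms.* We use Wiener's lemma (Katznelson, 2004): the Fourier coefficients of a finite atomless measure tend to zero along a set of integers of density one.

Since $w$ is not convex, there is $0\le\psi\in C_c^\infty(0,1)$ with $\int\psi'\,dw>0$. By a partition of unity, we may assume that $\psi$ is supported in an open interval $I$ whose closure does not carry all of $dw$. Outside $\bar I$, choose disjoint open intervals of positive mass: one that supports $e$, and one interval $I_{kl}$ for each pair of indices $k<l$.

Let $\chi\in C_c^\infty(I)$ equal $1$ on the support of $\psi$, and put $a_0=\chi\sqrt{\psi+t}$. For small $t>0$,
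$$\mathcal B(a_0,a_0)=\tfrac12\int(\psi+t\chi^2)'\,dw>0.$$
The quadratic form $\mathcal B(g,g)$ is linear in $g^2$. Its values at $a_0\cos(nu)$ and $a_0\sin(nu)$ therefore sum to $\mathcal B(a_0,a_0)$. By Wiener's lemma, the integrals of both functions against $dw$ tend to zero along a subsequence. Their supports are disjoint from that of $e$, so the correction $g\mapsto g^\circ$ changes the form by $o(1)$. After normalising, we obtain $a\in\mathcal A$ with $\mathcal B(a,a)=1$, vanishing on every $I_{kl}$.

Next, take $\chi_{kl}\in C_c^\infty(I_{kl})$ with $\int\chi_{kl}^2\,dw=2$, and set
$$g_{kl}=n^{-1/2}\chi_{kl}\sin(nu),\qquad\tilde g_{kl}=n^{-1/2}\chi_{kl}\cos(nu).$$
Along a subsequence, $\int\chi_{kl}^2e^{2inu}\,dw\to0$ for all pairs. Then $\mathcal B(g_{kl},\tilde g_{kl})\to1$ and $\mathcal B(\tilde g_{kl},g_{kl})\to-1$, while both diagonal values tend to $0$. Different pairs have disjoint supports, and the corrections by $e$ are $O(n^{-1/2})$. The functions
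$$a_i=v_ia+\sum_{l>i}S_{il}\,g_{il}^\circ+\sum_{k<i}\tilde g_{ki}^\circ$$
therefore satisfy $\mathcal B(a_i,a_j)\to S_{ij}+v_iv_j$. ∎

**Lemma 14.** *Let $M$ be realisable and $P=\varrho+Mx$. For all small $\delta>0$, there is a training problem of the kind described in Theorem 7 such that $\gamma\to0$ as $\varepsilon\to0$ and, uniformly on the simplex,*
$$r[x](i)=\delta^2(P_i-x\cdot P)+O(\delta^3).\tag{13}$$

*Proof.* Let $\beta=1$ and $\mathcal L_0(\theta)=\theta^2/2+\theta^4/4$. Let $\mathcal F$ be the distribution function of the probability measure proportional to $e^{-\mathcal L_0}$. With $e$ as above, put $g_i=a_i+\delta\varrho_ie$ and
$$\mathcal L(\theta,i)=\mathcal L_0(\theta)-\log\big(1-\delta g_i'(\mathcal F(\theta))\big).$$
The perturbation has compact support and is $O(\delta)$ in $C^2$, so the losses are strongly convex. Under the Gibbs equilibrium, the score has distribution function $C_i(s)=s-\delta g_i(s)$ on $[0,1]$.

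Itô's formula gives $\frac d{dt}\mathbb E\theta^2\le C-(\mathbb E\theta^2)^2$. So $\mathbb E\theta_1^2$ is bounded independently of the starting point. The transition density is positive and continuous, so Doeblin's condition holds at time $2$. Hence $\gamma$ is exponentially small in $\tau/\varepsilon$.

Write $g_x=\sum_ix_ig_i$ and $a_x=\sum_ix_ia_i$. The quantile solves $q_u=u+\delta g_x(q_u)$, so $q_u=u+\delta a_x(u)+O(\delta^2)$. Consequently,
$$\begin{aligned}u-C_i(q_u)&=\delta(g_i-g_x)(q_u)\\&=\delta(a_i-a_x)(u)+\delta^2\big[(\varrho_i-x\cdot\varrho)e+(a_i-a_x)'a_x\big](u)+O(\delta^3).\end{aligned}$$
Integrating against $dw$ removes the first term and gives (13). ∎

### D.4 Conclusion of the proof

By Proposition 12 and Lemma 13, the target is carried by a system (10) with a realisable matrix. Denote its vector field by $\mathcal X$, its set by $\mathcal U$ and its rate by $\kappa_0$. Let $Y$ be the coordinate $y$, and let $h_+$ be the type $+$.

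Set $\pi=c/|c|$ and $\delta=\sqrt{\nu/|c|}$. For the problem of Lemma 14, the right-hand side of (4) is $\delta^2(\mathcal X+O(\delta))$. This proves statement 1 for small $\nu$, with $\kappa=\kappa_0/|c|$.

For statement 2, compactness and Taylor's formula give the following fact for small $\delta$. Any step
$$x\mapsto x+\tau\delta^2\big(\mathcal X(x)+O(\delta)\big),\qquad\tau\le1,$$
that starts in $\mathcal U$ ends in $\mathcal U$ and satisfies the discrete form of (6). The map $\Phi$ of Appendix B has this form.

Now fix $\delta$ and $\tau$, and take $\varepsilon$ so small that $\gamma$ is a small fraction of $\delta^3$. Apply (8) to each coordinate, with $k$ a small multiple of $N$, and use Markov's inequality. For large $N$, there is $c>0$ such that, conditionally on the past,
$$\mathbb P\big(\|\rho_{j+1}^N-\Phi(\rho^N_j)\|>\tau\delta^3\big)\le e^{-cN}.$$
A union bound over the generations completes the proof. ∎

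### D.5 Proof of Corollary 8

Assume (a). Theorem 5 gives convergence to a single point, uniformly in the initial datum, which implies (b), (c) and (d). For threshold rules, (e) was shown in Section 3.1. For convex rules, any limit point of $\rho^*$ as $\nu\to0$ is unbeatable by (5).

Now assume that (a) fails.

*Failure of (c) and (e).* Take two types, with $\varrho=0$, $c=(1/4,1/4)$ and $M=vv^\top$, where $v=(1,-1)$. This matrix belongs to both families of Lemma 13. Equation (10) becomes
$$\dot p=(2p-1)\big(2p(1-p)-\tfrac14\big).$$
The right-hand side has signs $+,-,+,-$ at $p=0,\frac14,\frac34,1$. At $p=\frac14$ and $p=\frac34$, the vectors $(P_i-x\cdot P)_i$ are $(-\frac34,\frac14)$ and $(\frac14,-\frac34)$, and their sum has negative entries.

These strict signs persist under the approximations of Lemmas 13 and 14. Equation (4) then has at least three steady states. Moreover, every population has negative growth rate inside one of the two populations just considered, so none is unbeatable.

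*Failure of (b) and (d).* We use the crossing argument for topological horseshoes (Kennedy and Yorke, 2001). Choose $V$ in dimension three so that it contains the suspension of a Smale horseshoe. There is then a transversal square $\Sigma$ with two disjoint closed vertical strips $\Sigma_0,\Sigma_1$. The return map stretches each strip beyond the left and right sides of $\Sigma$, and keeps it away from the top and bottom.

Take $f<1/4$ on $\Sigma_0$ and $f>3/4$ on $\Sigma_1$, and apply Theorem 7 with $tol$ small. By (6) and transversality, equation (4) has a continuous return map on $Y^{-1}(\Sigma_0\cup\Sigma_1)$, with return times bounded above and below. Its $Y$-component is uniformly close to the horseshoe map.

Call a path in $Y^{-1}(\Sigma)$ *crossing* if its projection joins the left and right sides. Such paths exist by the product structure of $\mathcal U$. For each $j\in\{0,1\}$, every crossing path has a subpath in $Y^{-1}(\Sigma_j)$ whose image under the return map is again crossing. Intersecting nested parameter intervals shows that every binary sequence is the itinerary of some solution.

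A compact invariant set of the return map therefore factors onto the full shift, and the topological entropy is positive. For the alternating sequence, $\rho(t,h_+)$ falls below $1/3$ and rises above $2/3$ at arbitrarily large times, so this solution does not converge. ∎
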